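\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\sE}{\mathsf E}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\cP}{\mathcal P}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A short existence proof for discrete-time average-cost\\ mean-field games on Polish spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saldi proved that a discrete-time average-cost mean-field game on a Polish state space has an equilibrium if the action space is compact, the cost is bounded and continuous, and the transition law is weakly continuous and satisfies drift and minorization conditions. In this paper, we give a short proof of this theorem. One contraction yields a jointly continuous optimality gap. If no equilibrium existed, this gap would define an explicit continuous map with no fixed point, contrary to the Schauder--Tychonoff theorem. The proof uses no set-valued maps, measurable selections or ergodic theorems. When the transitions do not depend on the population, we also recover the approximate Nash property for games with many agents. Here we drop Saldi's uniform continuity assumption on the cost and allow history-dependent deviations.
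\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the existence of stationary equilibria in discrete-time mean-field games with long-run average cost. Such an equilibrium consists of a policy and a distribution of states. The policy must be a best reply to the distribution, and the distribution must be preserved by the policy. Our purpose is to give a simple proof of the existence theorem of Saldi \cite{Sal20} in its full generality.

Mean-field games go back to Huang, Malham\'e and Caines \cite{HMC06} and Lasry and Lions \cite{LL07}, and in discrete time to the anonymous sequential games of Jovanovic and Rosenthal \cite{JR88}. For the average cost, existence theorems were obtained under different hypotheses by Biswas \cite{Bis15}, by Wi\k{e}cek \cite{Wie20} for compact spaces, and by Saldi \cite{Sal20} for Polish spaces.

The proof in \cite{Sal20}, like that of the discounted case in \cite{SBR18}, applies Kakutani's theorem to a correspondence on state-action distributions. It needs a verification theorem, results on invariant measures, a measurable selection, and a long proof that the graph of the correspondence is closed. That last proof follows value iteration along a convergent sequence of populations, and then controls the mass of the varying sets of optimal actions. Arguments with single-valued maps are known under further restrictions. Light and Weintraub \cite{LW22} assume unique optimal actions in a discounted model with compact state space. Anahtarci, Kariksiz and Saldi \cite{AKS23} obtain a contraction from Lipschitz and strong convexity conditions. Akba\c{s} et al.\ \cite{ASAK26} obtain one for finite games with sufficiently strong entropy regularization.

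Our proof has two steps. First, we solve the optimality equation once, in the space of bounded continuous functions of the state \emph{and} the population. The gap $g\ge0$ by which an action misses the minimum is then jointly continuous by construction. Second, we assign to each state-action distribution $\nu$ a defect $r(\nu)\ge0$, whose zeros give equilibria. If $r$ never vanishes, we move the population one step and redraw each action with density proportional to $(r(\nu)-g)^+$. This map is continuous even when optimal actions are not unique. At a fixed point, almost every agent would have a gap strictly below the average gap, which is impossible.

Several ingredients come from earlier work. Subtracting the minorizing measure to obtain a contraction is a known device \cite{Veg03}, and we use the same operator as \cite{Sal20}. Treating the value as a function of both state and population is customary in discounted models; see \cite{LW22}. State-action distributions are used as unknowns in \cite{JR88}. The positive-part map and the final contradiction are modelled on Nash's proof for finite games \cite{Nas51}. The corresponding dynamics for a continuum of strategies are studied in \cite{HOR09}, and finite stationary games are reduced to static population games in \cite{EBCDF21}. Our defect is an analogue of the objective function of Guo, Hu and Zhang \cite{GHZ22}, who treat finite games over a finite horizon and obtain existence from Kakutani's theorem. What we add is the use of the defect itself as the threshold for acceptable actions. This gives an exact equilibrium from one single-valued map, with no regularization to remove afterwards. We are not aware of an earlier proof along these lines.

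Sections~\ref{sec:mfg} and~\ref{sec:finite} describe the mean-field game and the finite player game and state the two theorems. Section~\ref{sec:proof1} contains the whole existence proof. Section~\ref{sec:proof2} proves the approximation theorem, and Section~\ref{sec:conc} has closing comments.

\medskip
\noindent\textbf{Notation and standard facts.}
For a separable metric space $\sE$, $C_b(\sE)$ is the Banach space of bounded continuous functions with the supremum norm $\|\cdot\|$, and $\cP(\sE)$ is the space of Borel probability measures with the (metrizable) weak topology. We write $\nu_1$ for the first marginal of $\nu$, $\mu\otimes\pi$ for the measure $\mu(dx)\pi(da|x)$, and $s^+=\max\{s,0\}$. Apart from Banach's contraction principle, the existence proof uses the following textbook facts, in which $\sE$ and $\sZ$ are Polish.
\begin{itemize}
\item[(F1)] If $f\in C_b(\sE\times\sZ)$, then $(\gamma,z)\mapsto\int f(e,z)\,\gamma(de)$ is continuous on $\cP(\sE)\times\sZ$. Indeed, $\gamma_n\to\gamma$ and $z_n\to z$ imply $\gamma_n\times\delta_{z_n}\to\gamma\times\delta_z$ \cite[Theorem 2.8]{Bil99}.
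\item[(F2)] (Prokhorov) A closed and tight subset of $\cP(\sE)$ is compact \cite[Theorem 5.1]{Bil99}.
\item[(F3)] (Schauder--Tychonoff) A continuous map of a nonempty compact convex subset of $\cP(\sE)$ into itself has a fixed point. This is \cite[Corollary 17.56]{AB06} in the locally convex space of finite signed measures with the weak topology.
\item[(F4)] (Disintegration) Every $\nu\in\cP(\sE\times\sZ)$ equals $\nu_1\otimes\pi$ for some stochastic kernel $\pi$ \cite[Section 10.2]{Dud02}.
\end{itemize}

\section{Mean-field games and mean-field equilibria}\label{sec:mfg}

We use the model of \cite{Sal20}. Its data are Polish spaces $\sX$ of states and $\sA$ of actions, a transition law $p:\sX\times\sA\times\cP(\sX)\to\cP(\sX)$, and a cost $c:\sX\times\sA\times\cP(\sX)\to[0,\infty)$. The set $\Pi$ of policies consists of all measurable maps $\pi:\sX\to\cP(\sA)$. A population $\mu\in\cP(\sX)$ and a policy $\pi$ generate the process
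\[
x(0)\sim\mu,\qquad a(t)\sim\pi(\,\cdot\,|x(t)),\qquad x(t+1)\sim p(\,\cdot\,|x(t),a(t),\mu),
\]
whose average cost is
\[
J_\mu(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,c(x(t),a(t),\mu).
\]

\begin{definition}
We call $(\pi^*,\mu^*)\in\Pi\times\cP(\sX)$ a \emph{mean-field equilibrium} if $J_{\mu^*}(\pi^*)\le J_{\mu^*}(\pi)$ for all $\pi\in\Pi$ and
\begin{equation}\label{eq:inv}
\mu^*=\int_{\sX\times\sA}p(\,\cdot\,|x,a,\mu^*)\,\pi^*(da|x)\,\mu^*(dx).
\end{equation}
\end{definition}

\begin{assumption}\label{as1}\leavevmode
\begin{itemize}
\item[(a)] $c\in C_b(\sX\times\sA\times\cP(\sX))$.
\item[(b)] $p$ is continuous as a map into $\cP(\sX)$.
\item[(c)] The action space $\sA$ is compact.
\item[(d)] (Minorization) Some measure $\lambda$ with $\lambda(\sX)>0$ satisfies $p(\,\cdot\,|x,a,\mu)\ge\lambda$ for all $(x,a,\mu)$.
\item[(e)] (Drift) For some $\alpha\in(0,1)$, $b\in[0,\infty)$ and some continuous $w:\sX\to[0,\infty)$ with compact sublevel sets,
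\[
\int_\sX w(y)\,p(dy|x,a,\mu)\le\alpha\,w(x)+b\qquad\text{for all }(x,a,\mu).
\]
\end{itemize}
\end{assumption}

By (d), $\hat p(\,\cdot\,|x,a,\mu)=p(\,\cdot\,|x,a,\mu)-\lambda$ is a nonnegative measure of mass $\beta=1-\lambda(\sX)<1$.

\begin{theorem}[Saldi \cite{Sal20}]\label{thm:main}
If Assumption~\ref{as1} holds, then a mean-field equilibrium exists.
\end{theorem}

The following two remarks compare our hypotheses with those of \cite{Sal20}. The proof does not use them.

\begin{remark}
In \cite{Sal20}, $w$ is a continuous moment function, so its sublevel sets are compact, and $b=\int w\,d\lambda$. This integral is tacitly taken to be finite there, which gives (e). The drift condition is also written there as $\int w\,d\hat p\le\alpha w(x)$. That form implies (e) even if $\int w\,d\lambda=\infty$. To see this, choose $m_k\ge2^k$ with $\int\min\{1,w/m_k\}\,d\lambda\le2^{-k}$, and note that
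\[
\int\min\{1,w/m_k\}\,d\hat p\le\min\{\beta,\alpha w(x)/m_k\}\le\max\{\alpha,\beta\}\,\min\{1,w(x)/m_k\}.
\]
Hence (e) holds for the function $\sum_{k\ge1}\min\{1,w/m_k\}$, with constants $\max\{\alpha,\beta\}$ and $1$.
\end{remark}

\begin{remark}\label{rem:brouwer}
One cannot allow $b=\infty$. Let $\sX$ be countable and discrete, $\sA$ a single point, $c=0$ and $\lambda(\sX)=1/2$. Let $\eta_\mu$ be $(\mu-\lambda)^+$ normalized to have mass one. For a continuous $F:\cP(\sX)\to\cP(\sX)$, put $p(\,\cdot\,|x,a,\mu)=\lambda+\frac12F(\eta_\mu)$. Then (a)--(d) hold, and \eqref{eq:inv} forces $\eta_{\mu^*}=F(\eta_{\mu^*})$. This is impossible if $\sX=\{0,1,\dots\}$ and $F$ is the right shift, where we may take $w(x)=x$ and $\lambda$ with infinite mean. For finite $\sX$, the same construction shows that Theorem~\ref{thm:main} contains Brouwer's theorem.
\end{remark}

\section{Finite player game}\label{sec:finite}

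For the game with finitely many agents we keep one further hypothesis from \cite{Sal20}.

\begin{assumption}\label{as2}
The transition law has the form $p(\,\cdot\,|x,a)$, with no dependence on $\mu$.
\end{assumption}

There are $N\ge2$ agents, whose initial states are independent with an arbitrary common law $\mu_0$. At time $t$, Agent $i$ draws $a_i(t)\sim\pi^i(\,\cdot\,|x_i(t))$ and moves to $x_i(t+1)\sim p(\,\cdot\,|x_i(t),a_i(t))$. Given the past, the draws of different agents are independent. With $e_t^N=\frac1N\sum_{j=1}^N\delta_{x_j(t)}$, Agent $i$ pays
\[
J_i^N(\pi^1,\dots,\pi^N)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,c(x_i(t),a_i(t),e_t^N).
\]
A \emph{history-dependent} policy draws $a_i(t)$ instead from a stochastic kernel given the current states and all earlier states and actions of all agents.

\begin{definition}
A profile in $\Pi^N$ is an \emph{$\varepsilon$-Nash equilibrium} if no agent can lower its cost by more than $\varepsilon$ by switching alone to another policy in $\Pi$.
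\end{definition}

\begin{theorem}\label{thm:appr}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $(\pi^*,\mu^*)$ be any mean-field equilibrium. Given $\varepsilon>0$, the profile $(\pi^*,\dots,\pi^*)$ is an $\varepsilon$-Nash equilibrium for all sufficiently large $N$. This remains true if the deviating agent may use history-dependent policies.
\end{theorem}

In \cite{Sal20} this is proved for deviations in $\Pi$, under the extra hypothesis that $c$ is uniformly continuous in $\mu$, uniformly in $(x,a)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Call a random sequence $(x(t),a(t))_{t\ge0}$ a \emph{$\mu$-process} if, for each $t$, the conditional law of $x(t+1)$ given $(x(t),a(t))$ is $p(\,\cdot\,|x(t),a(t),\mu)$. We first replace $c$ by a cost whose minimum over the actions is zero in every state.

\begin{proposition}\label{prop:gap}
There are $g\in C_b(\sX\times\sA\times\cP(\sX))$ and $\rho:\cP(\sX)\to\mathbb R$ such that
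\begin{equation}\label{eq:min}
\min_{a\in\sA}g(x,a,\mu)=0\qquad\text{for all }(x,\mu),
\end{equation}
and every $\mu$-process satisfies
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,c(x(t),a(t),\mu)
=\rho(\mu)+\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,g(x(t),a(t),\mu).
\end{equation}
\end{proposition}

\begin{proof}
For $u\in C_b(\sX\times\cP(\sX))$, put
\[
Qu(x,a,\mu)=c(x,a,\mu)+\int_\sX u(y,\mu)\,p(dy|x,a,\mu)-\int_\sX u(y,\mu)\,\lambda(dy).
\]
This function is bounded and continuous by (a), (b) and (F1). So is $\min_aQu$, because $\sA$ is compact. Since $p-\lambda$ is nonnegative with mass $\beta<1$, the map $u\mapsto\min_aQu$ is a $\beta$-contraction of $C_b(\sX\times\cP(\sX))$. Let $h$ be its fixed point, and define
\[
g(x,a,\mu)=Qh(x,a,\mu)-h(x,\mu),\qquad \rho(\mu)=\int_\sX h(y,\mu)\,\lambda(dy).
\]
Then \eqref{eq:min} holds. Along a $\mu$-process, the definition of $g$ gives
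\[
E\,c(x(t),a(t),\mu)=\rho(\mu)+E\,g(x(t),a(t),\mu)+E\,h(x(t),\mu)-E\,h(x(t+1),\mu).
\]
Average over $t<T$. The last two terms telescope and $h$ is bounded, so \eqref{eq:cost} follows.
\end{proof}

Next we find a stationary population that pays no gap. For $\nu\in\cP(\sX\times\sA)$, let
\[
\Phi(\nu)=\int_{\sX\times\sA}p(\,\cdot\,|x,a,\nu_1)\,\nu(dx,da)
\]
be the distribution of states one step later. The map $\Phi$ is continuous: for $f\in C_b(\sX)$, apply (F1) to the bounded continuous function $\int f(y)\,p(dy|x,a,\mu)$ of $((x,a),\mu)$. Fix a metric $d$ for $\cP(\sX)$ and define the \emph{defect}
\[
r(\nu)=d\bigl(\nu_1,\Phi(\nu)\bigr)+\int_{\sX\times\sA}g(x,a,\nu_1)\,\nu(dx,da).
\]
Both terms are nonnegative, and $r$ is continuous by (F1).

\begin{proposition}\label{prop:zero}
The defect $r$ has a zero.
\end{proposition}

\begin{proof}
Take $R\ge b/(1-\alpha)$ with $R>\inf w$, and let
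\[
\Xi=\Bigl\{\nu\in\cP(\sX\times\sA):\int_\sX w\,d\nu_1\le R\Bigr\}.
\]
This set is nonempty and convex. It is closed because $w$ is continuous and nonnegative. It is tight by Markov's inequality, since the sets $\{w\le m\}\times\sA$ are compact. So $\Xi$ is compact by (F2). By (e),
\begin{equation}\label{eq:self}
\int_\sX w\,d\Phi(\nu)\le\alpha R+b\le R\qquad\text{for }\nu\in\Xi.
\end{equation}

Suppose that $r>0$ on $\Xi$. Let $\kappa=\sum_{k\ge1}2^{-k}\delta_{a_k}$, where $(a_k)$ is dense in $\sA$. For $\nu\in\Xi$, define
\begin{equation}\label{eq:map}
\pi_\nu(da|x)=\frac{\bigl(r(\nu)-g(x,a,\nu_1)\bigr)^+\,\kappa(da)}{\int_\sA\bigl(r(\nu)-g(x,a',\nu_1)\bigr)^+\,\kappa(da')},
\qquad
\Gamma(\nu)=\Phi(\nu)\otimes\pi_\nu .
\end{equation}
The denominator is positive, because by \eqref{eq:min} its integrand is positive on a nonempty open set. By \eqref{eq:self}, $\Gamma$ maps $\Xi$ into $\Xi$.

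The map $\Gamma$ is continuous. Indeed, for $f\in C_b(\sX\times\sA)$, the function $(x,\nu)\mapsto\int f(x,a)\,\pi_\nu(da|x)$ is bounded by $\|f\|$. It is continuous, since its numerator and denominator are continuous by dominated convergence. By (F1), its integral against $\Phi(\nu)(dx)$, which is $\int f\,d\Gamma(\nu)$, is continuous in $\nu$.

By (F3), some $\nu\in\Xi$ satisfies $\nu=\Phi(\nu)\otimes\pi_\nu$. Then $\nu_1=\Phi(\nu)$, and so
\[
r(\nu)=\int_{\sX\times\sA}g(x,a,\nu_1)\,\nu(dx,da).
\]
But the definition of $\pi_\nu$ gives $g(x,a,\nu_1)<r(\nu)$ for $\nu$-almost every $(x,a)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\nu$ with $r(\nu)=0$, and write $\nu=\mu^*\otimes\pi^*$ by (F4). The first term of $r(\nu)$ vanishes, which is \eqref{eq:inv}. Hence the process generated by $\mu^*$ and $\pi^*$ has $(x(t),a(t))\sim\nu$ for all $t$. The second term also vanishes, so \eqref{eq:cost} gives $J_{\mu^*}(\pi^*)=\rho(\mu^*)$. Since $g\ge0$, \eqref{eq:cost} gives $J_{\mu^*}(\pi)\ge\rho(\mu^*)$ for every $\pi\in\Pi$.
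\end{proof}

\section{Proof of Theorem~\ref{thm:appr}}\label{sec:proof2}

By symmetry we consider only Agent 1. Let Agents $2,\dots,N$ use $\pi^*$, and let Agent 1 use a history-dependent policy $\pi$. Write $J^N(\pi)$ for the cost of Agent 1, and $\bar J^N(\pi)$ for the same cost with $e^N_t$ replaced by $\mu^*$.

By Assumption~\ref{as2}, the agents using $\pi^*$ follow independent copies of one Markov chain. Let $\mu_t$ be its law at time $t$. We use Doeblin's classical argument. Since $\mu_t-\mu^*$ has total mass zero, \eqref{eq:inv} gives
\[
\mu_{t+1}-\mu^*=\int_{\sX\times\sA}\hat p(\,\cdot\,|x,a)\,\pi^*(da|x)\,(\mu_t-\mu^*)(dx).
\]
Therefore, in the total variation norm,
\begin{equation}\label{eq:tv}
\|\mu_t-\mu^*\|_{TV}\le2\beta^t.
\end{equation}

\begin{proposition}\label{prop:close}
The quantity $\Delta(N)=\sup_\pi|J^N(\pi)-\bar J^N(\pi)|$ tends to $0$ as $N\to\infty$.
\end{proposition}

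\begin{proof}
Let $R$ be as in Section~\ref{sec:proof1}, fix $m>R$, and let $K=\{w\le m\}$. Iterating (e) gives $E[w(x_1(t))\,|\,x_1(0)]\le\alpha^tw(x_1(0))+R$. By Markov's inequality and dominated convergence,
\[
\limsup_{t\to\infty}P\bigl(x_1(t)\notin K\bigr)\le\lim_{t\to\infty}E\min\Bigl\{1,\frac{\alpha^tw(x_1(0))+R}{m}\Bigr\}=\frac Rm.
\]
Define the bounded continuous function
\[
D_N(y_2,\dots,y_N)=\max_{(x,a)\in K\times\sA}\Bigl|c\Bigl(x,a,\frac1N\Bigl(\delta_x+\sum_{i=2}^N\delta_{y_i}\Bigr)\Bigr)-c(x,a,\mu^*)\Bigr|.
\]
At time $t$, the one-stage costs in $J^N(\pi)$ and $\bar J^N(\pi)$ differ by at most
\[
D_N(x_2(t),\dots,x_N(t))+\|c\|\,1_{\{x_1(t)\notin K\}}.
\]
Let $y_2,y_3,\dots$ be independent with law $\mu^*$. By \eqref{eq:tv}, the law of $(x_2(t),\dots,x_N(t))$ tends in total variation to that of $(y_2,\dots,y_N)$. Averaging over time, we obtain
\begin{equation}\label{eq:delta}
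\Delta(N)\le E\,D_N(y_2,\dots,y_N)+\|c\|R/m.
\end{equation}

Almost surely $\frac1{N-1}\sum_{i=2}^N\delta_{y_i}\to\mu^*$ weakly, by Varadarajan's theorem \cite[Theorem 11.4.1]{Dud02}. Fix such an outcome, and let $(z_N,a_N)$ attain the maximum in $D_N$. Then $\frac1N(\delta_{z_N}+\sum_{i=2}^N\delta_{y_i})\to\mu^*$ as well. Every subsequence of $(z_N,a_N)$ has a further subsequence converging to some $(z,a)\in K\times\sA$, and along it both terms in $D_N$ tend to $c(z,a,\mu^*)$. Thus $D_N\to0$ almost surely, and $E\,D_N\to0$ by dominated convergence. Now let $N\to\infty$ and then $m\to\infty$ in \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:appr}]
For $s>0$, consider the policy whose $\kappa$-density is proportional to $(s-g(x,a,\mu^*))^+$. By \eqref{eq:cost}, its cost $J_{\mu^*}$ is at most $\rho(\mu^*)+s$. Since $\pi^*$ is optimal, $J_{\mu^*}(\pi^*)\le\rho(\mu^*)$. By \eqref{eq:tv} and \eqref{eq:inv},
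\[
\bar J^N(\pi^*)=\int_{\sX\times\sA} c(x,a,\mu^*)\,\pi^*(da|x)\,\mu^*(dx)=J_{\mu^*}(\pi^*)\le\rho(\mu^*).
\]
Under any history-dependent $\pi$, the sequence $(x_1(t),a_1(t))$ is a $\mu^*$-process by Assumption~\ref{as2}. So $\bar J^N(\pi)\ge\rho(\mu^*)$ by \eqref{eq:cost}. It follows that
\[
J^N(\pi^*)\le\rho(\mu^*)+\Delta(N)\le J^N(\pi)+2\Delta(N).
\]
By Proposition~\ref{prop:close}, $2\Delta(N)\le\varepsilon$ for all large $N$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{as1}, we have derived Saldi's existence theorem from one use of Banach's theorem and one use of the Schauder--Tychonoff theorem. A topological fixed point argument is to be expected, since the result contains Brouwer's theorem (Remark~\ref{rem:brouwer}). When the transitions do not depend on the population, the identity \eqref{eq:cost} also gives the approximate Nash property.

The existence proof separates the roles of the two stability conditions. Minorization is used only to construct the gap $g$, and drift only to obtain the compact set $\Xi$. Condition (d) can therefore be replaced in Theorem~\ref{thm:main} by any hypothesis that yields Proposition~\ref{prop:gap}.

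\end{document}
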